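\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The best constant in a one-sided Rosenthal-type inequality for $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be the sum of independent random variables $X_i$ with $\E X_i\le0$ and $\sum\E X_i^2\le1$. It is shown that $\E S_+^2\le\frac12+\frac1{3\sqrt3}\sum\E(X_i)_+^3$. Neither constant can be decreased, and the case of equality is identified. This sharpens the constants $0.555$ and $0.232$ obtained by Pinelis.
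\end{abstract}

\section{Introduction, summary, and discussion}

Consider the sum $S:=X_1+\dots+X_n$ of independent random variables (r.v.'s) subject to the conditions
\begin{equation}\label{conds}
\E X_i\le0\ \text{ for all }i,\qquad \sum\E X_i^2\le1,\qquad \sum\E(X_i)_+^3\le\be,
\end{equation}
where $\be\in(0,\infty)$. Throughout, $x_\pm:=\max(0,\pm x)$ and $Z$ is a standard normal r.v. Pinelis \cite{p3} obtained the exact Rosenthal-type inequality
\begin{equation}\label{cubic}
\E(S-x)_+^3\le\E(Z-x)_+^3+\be\qquad\text{for all real }x.
\end{equation}
From it he derived bounds on $\E S_+^p$ for $p\in(0,3)$, in particular \cite[Corollary~2]{p3}
\begin{equation}\label{old}
\E S_+^2\le0.555+0.232\,\be .
\end{equation}
The following theorem lowers both constants in \eqref{old} to values that are attained.

\begin{theorem}\label{main}
Under conditions \eqref{conds},
\begin{equation}\label{new}
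\E S_+^2\le\frac12+\frac{\be}{3\sqrt3}.
\end{equation}
Equality holds if and only if $\be=3\sqrt3/4$, one of the $X_i$'s takes the values $\sqrt3$ and $-1/\sqrt3$ with probabilities $\frac14$ and $\frac34$, and the others vanish almost surely.
\end{theorem}

Here $\frac1{3\sqrt3}=0.1924\ldots$ and $\frac12=\E Z_+^2$. Thus \eqref{new} is also a one-sided Berry--Esseen-type bound with the best constant. The next statement shows that it cannot be improved in three further directions.

\begin{proposition}\label{limits}
Let $M_p(\be)$ be the supremum of $\E S_+^p$ over all $n$ and all independent $X_i$'s satisfying \eqref{conds}.
\begin{enumerate}
\item[(i)] The order of the remainder in \eqref{new} is exact for small $\be$:
\[
\liminf_{\be\downarrow0}\frac{M_2(\be)-1/2}{\be}\ge\frac1{3\sqrt{2\pi}}=0.1329\ldots.
\]
\item[(ii)] For $p=1$ the normal value cannot be the constant term: $M_1(\be)\ge1/\sqrt{2e}>\E Z_+$ for all $\be>0$.
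\item[(iii)] For martingale differences $X_i$ whose conditional variances add up to $1$, the ratio of $\E S_+^2-\frac12$ to $\sum\E(X_i)_+^3$ is unbounded from above.
\end{enumerate}
\end{proposition}

The value of $M_2(\be)$ for $\be\ne3\sqrt3/4$ is not determined here.

Inequality \eqref{old} comes from majorizing $x_+^2$ by a truncated cubic, which necessarily raises the constant term above $\frac12$. The optimal normal approximation bounds of Tyurin \cite{tyurin} and Mattner and Shevtsova \cite{ms} require a Lipschitz second derivative, which $x_+^2$ does not have. Comparison inequalities for $\E(S-x)_+^2$ with summands bounded from above are due to Bentkus \cite{bentkus}; see also \cite{bh}. Exact Rosenthal-type bounds on absolute moments of orders $p\in(2,3]\cup[5,\infty)$ are given in \cite{exact}. Stein's method \cite{stein}, combined with an inequality of Goldstein \cite{gold} and Tyurin \cite{tyurin}, quickly gives \eqref{new} with $\sqrt{\pi/32}=0.313\ldots$ in place of $\frac1{3\sqrt3}$; see \eqref{GT} and \eqref{final} below.

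To reach the best constant, we apply Stein's identity to an extremal family of summands and estimate its terms by means of the variational conditions that such a family satisfies. Varying one summand at a time goes back to Hoeffding \cite{hoeff}, and first and second variations were used for Rosenthal-type bounds in \cite{exact}. A summand carrying at least half of the variance is treated separately, as in Ball's work \cite{ball}. That is where \eqref{cubic} is used.

Applied to $S/\sigma$ and $-S/\sigma$, Theorem~\ref{main} yields

\begin{corollary}
If the $X_i$'s are independent and zero-mean, and $\sigma^2:=\E S^2\in(0,\infty)$, then
\[
-\frac2{3\sqrt3}\sum\E(X_i)_-^3\le\sigma\,\E S|S|\le\frac2{3\sqrt3}\sum\E(X_i)_+^3,
\]
and each of the two bounds is attained.
\end{corollary}

\section{Proofs}

Put $c:=1/(3\sqrt3)$. We repeatedly use the sign of the remainder in Hermite interpolation:
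\begin{itemize}
\item[(H)] If $f'$ is convex, $v\ne x$, and a quadratic polynomial agrees with $f$ at $v$ and is tangent to $f$ at $x$, then it lies below $f$ to the right of $v$ and above $f$ to the left of $v$.
\end{itemize}
All terminating decimals below are exact numbers, except in the table in Subsection~\ref{sub:lower}.

\subsection{An extremal family}

Fix $n$. Let $\frac12+\vp$ be the supremum of $\E S_+^2-c\sum\E(X_i)_+^3$ under the first two conditions in \eqref{conds}. The example in Theorem~\ref{main} shows that $\vp\ge0$, and we must show that $\vp=0$.

Along a maximizing sequence, $\sum\E(X_i)_+^3$ is bounded, so the $X_i$'s and $S_+^2$ are uniformly integrable. By tightness and Fatou's lemma, the supremum is attained. Take any maximizer, and from now on let
\begin{gather*}
\be:=\sum\E(X_i)_+^3>0,\qquad r:=c\be,\qquad q:=\E S_+^2=\tfrac12+r+\vp,\\
m:=\E S_+,\qquad \nu:=\tfrac{1-r}2+\vp .
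\end{gather*}

If $\E X_i<0$, then $\max(X_i,t)$ has mean zero for some $t\le0$. This replacement does not decrease $S$, preserves $\be$, and strictly decreases $\E X_i^2$. Hence $q\le1$ and $r\le\frac12$. The derivative of $\eta^2q-\eta^3r$ at $\eta=1$ is $2\nu>0$, so rescaling shows that every maximizer has $\sum\E X_i^2=1$. Therefore all the $X_i$'s are zero-mean, and $m\le\frac12$.

Discard the zero summands. For any remaining summand $X$, write
\[
T:=S-X,\quad \phi(t):=\E(T+t)_+^2,\quad s:=\E X^2,\quad \mu_k:=\E X_+^k,\quad \la_k:=\E X_-^k,\quad b:=\la_2/\la_1 .
\]
By the Cauchy--Schwarz inequality, the mass of $X$ on $(-\infty,0)$ can be moved to $\{-b,0\}$ without changing $\la_1$ and $\la_2$. Since $\phi'$ is convex, (H) shows that this does not decrease $\E\phi(X)=q$. We do so for each summand in turn. Then $-b$ is the only negative value of $X$, and $\la_k=\mu_1b^{k-1}$.

Let $u$ and $a$ be the infimum and supremum of the part of the support of $X$ in $[0,\infty)$. Say that $X$ is of \emph{type I} if $u=a$, and of \emph{type II} otherwise.

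\begin{lemma}\label{var}
For each summand, the function
\[
h:=Q-\phi,\qquad\text{where}\quad Q(t):=q-\nu s-c\mu_3+(2m-3c\mu_2)t+\nu t^2+ct_+^3,
\]
is nonnegative, and $h=h'=0$ on the support of $X$. Also, $a<\infty$ and $\nu b\le m$. If $X$ is of type II, then
\begin{equation}\label{second}
\frac{a^2}{a+b}+\frac{u^2}{u+b}\le\frac34\,\be .
\end{equation}
\end{lemma}

\begin{proof}
Replace the law of $X$ by its mixture, with weights $1-\eta$ and $\eta$, with the law of a zero-mean r.v.\ $Y$ taking finitely many values. Put $V:=\E Y^2-s$ and $B:=\E Y_+^3-\mu_3$. Rescaling to variance $1$ gives
\[
F(\eta):=(1-\eta)q+\eta\E\phi(Y)-(\tfrac12+\vp)(1+\eta V)-\frac{c(\be+\eta B)}{\sqrt{1+\eta V}}\le0=F(0).
\]
With $H(t):=\phi(t)-\nu t^2-ct_+^3$, one has
\[
F'(0)=\E H(Y)-\E H(X),\qquad F''(0)=cV\big(B-\tfrac34\be V\big).
\]
Since $F'(0)\le0$ for all $Y$, the least concave majorant of $H$ is at most $\E H(X)$ at $0$. Its supporting line at $0$ therefore majorizes $H$ and equals $H$ on the support of $X$. Let $h$ be this line minus $H$. The equations $\E h(X)=\E h'(X)=0$ give the stated formula for $Q$.

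Since $h(t)\to\infty$ as $t\to\infty$, we have $a<\infty$. Also, $Q'(-b)=\phi'(-b)\ge0$ gives $\nu b\le m$.

The law of $X$ is a mixture of the zero-mean laws on $\{-b,x\}$, $x\in[u,a]$. Such a law has variance $bx$, and its positive part has third moment $bx^3/(x+b)$. For type II, let $Y$ have this law with $x=a$. Then $F'(0)=0$ and $V>0$, so $B/V\le\frac34\be$. On the other hand, $B/V$ is an average over $x\in[u,a)$ of
\[
\frac1{a-x}\Big(\frac{a^3}{a+b}-\frac{x^3}{x+b}\Big)=\frac{a^2}{a+b}+x-\frac{xb^2}{(x+b)(a+b)}\ge\frac{a^2}{a+b}+\frac{u^2}{u+b}.\qedhere
\]
\end{proof}

In the rest of the proof of Theorem~\ref{main}, let
\[
\theta:=\frac a{a+b},\qquad p:=1-\theta,\qquad z:=\frac ba,\qquad y:=\theta a .
\]
The mixture representation gives
\begin{equation}\label{mix}
ub\le s\le ab,\qquad \mu_2\le\theta s,\qquad \mu_3\le ys,
\end{equation}
with equalities for type I. In particular, some summand has $y\ge\be$.

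Apply (H) to $\phi$ at two points of the support. For each support point $x\ge0$ this gives
\begin{align}
h(t)&\le h_x(t):=c\Big[t_+^3-x^3-3x^2(t-x)-\frac{x^2(2x+3b)}{(x+b)^2}(t-x)^2\Big]&&\text{if }t\ge-b,\label{h1}\\
h(t)&\le c(t-u)(t-x)^2\le ct(t-x)^2&&\text{if }t\ge u,\ x>u.\label{h2}
\end{align}
For type I, \eqref{h1} says that for $t\ge-b$
\begin{equation}\label{par}
\phi(t)\ge q+\big[2m-ca^2(1+p-2p^2)\big]t+\big[\nu+ca(2-p-p^2)\big](t^2-s),
\end{equation}
with equality at $t=-b$.

\subsection{A dominant summand}

\begin{lemma}\label{dom}
If a summand of type I has $s\ge\frac12$, then $\vp=0$, $s=1$, and $a=\sqrt3$.
\end{lemma}

\begin{proof}
Put $\sigma:=\sqrt s$, $\tau:=1-s$, $t:=\sqrt{3z}$, and
\[
W:=\frac4{t(3+t^2)},\qquad \Delta(\tau):=(1-\tau)^{3/2}-1+2\tau,\qquad G(\tau,x):=\E(\sqrt{3\tau}\,Z+x)_+^3 .
\]
Take any $x\ge0$ such that $\rho:=tW/(\sigma t+x)\le1$. Maximizing the ratio of the two sides shows that $\theta(v-b)_+^2\le\rho c\,(v+x/\sqrt3)_+^3$ for all real $v$. Now use $q\le p(a^2+\tau)+\theta\E(T-b)_+^2$ and apply \eqref{cubic}, rescaled, to $T$. Since $p(a^2+\tau)=\frac12+(\theta-\frac12)(2s-1)$ and $c\mu_3=\sigma^3W/4$, we get
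\begin{equation}\label{direct}
27\vp\le\rho\,G(\tau,x)-\tfrac{27}4W\big[\Delta(\tau)+(\tfrac12-\tau)(1-t)^2(2+t)\big].
\end{equation}
It suffices to choose $x$ so that the right-hand side is negative, except that it is zero for $(\tau,t)=(0,1)$.

\emph{Case $t\le1$.} Put $v:=1-t$ and $x:=1+v/2-\sigma t$. Since $tW=(1+v/2)/(1+v^3/8)$,
\[
\rho\le1,\qquad W\ge1+\tfrac32v+\tfrac32v^2+\tfrac{11}8v^3,\qquad W(2+t)\ge3 .
\]
For fixed $t$, the function $\tau\mapsto G(\tau,x)$ is convex. Indeed, $x$ is increasing and convex in $\tau$, $G_\tau=\frac32G_{xx}$, and the first four derivatives of $G$ in $x$ are nonnegative.

The tangents to the convex function $\Delta$ at $0$ and $\frac12$ show that $\Delta$ lies above the broken line with values $0$, $0.135$, $2^{-3/2}$ at $\tau=0$, $0.27$, $\frac12$. Replace $\Delta$ in \eqref{direct} by this broken line, and $\rho$ by $1$. By convexity, only these three values of $\tau$ need to be checked. Taylor's formula gives, with $\kappa:=\sqrt{2/\pi}$,
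\[
G(\tau,x)\le\kappa(3\tau)^{3/2}+\tfrac92\tau x+\tfrac32\kappa\sqrt{3\tau}\,x^2+x^3 .
\]
So the three values of the right-hand side are at most
\[
-6v^2,\qquad -(0.12-0.8v+2v^2),\qquad -(0.11-0.49v+1.5v^3).
\]
The last two are negative for all $v\in[0,1]$.

\emph{Case $t>1$.} Here $W\le t^{-3/2}<1$. Put $x:=\big(1-\sigma-\frac{1+2\sigma}3(1-W)\big)_+$. If $W\ge\sigma$, then $t(W-\sigma)\le W^{1/3}-\sigma W^{-2/3}\le x$, by concavity in $W$. Hence $\rho\le1$ for all $W$.

One has $x=0$ exactly when $W\le W_0:=\frac{5\sigma-2}{1+2\sigma}$, and $0.636\le W_0\le\sigma$. Also $\Delta(\tau)\ge\tau^{3/2}$, because the difference is concave on $[0,\frac12]$ and vanishes at both ends. Thus
\[
G(\tau,0)\le4.15\,\tau^{3/2}\le\tfrac{27}4W_0\Delta(\tau).
\]
This gives $\rho\,G(\tau,x)\le\frac{27}4W\Delta(\tau)$ for $W\le W_0$, where $\rho=W/\sigma$. The same inequality follows for $W\in[W_0,1]$ from the convexity of $G(\tau,x)$ in $W$ and the case $t=1$. It is strict if $\tau>0$. If $\tau=0$, the second term in the brackets in \eqref{direct} is positive.
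\end{proof}

In Subsections \ref{sub:prelim}--\ref{sub:end} we assume that
\begin{equation}\label{assume}
s<\tfrac12\quad\text{for every summand of type I},
\end{equation}
and derive a contradiction. We first bound $m$ from below, then deduce that all the summands have small positive values, and finally show that $q<\frac12+r+\vp$.

\subsection{Preliminary estimates}\label{sub:prelim}

\begin{lemma}\label{prior}
Let $a_0:=1.251+1.16r$. Then $r\le0.31$, and $y\le a_0\le1.6106$ for every summand. If $a>a_0$, then the summand is of type I and
\begin{equation}\label{big}
a\le1.71,\qquad a-a_0\le0.149,\qquad 2.16(a-a_0)\le b\le0.4 .
\end{equation}
\end{lemma}

\begin{proof}
For a support point $v<a$, let $U:=\min\big(1,(T+a)_+/(a-v)\big)$. Then
\[
\E U=\frac{\phi'(a)-\phi'(v)}{2(a-v)},\qquad \E U^2=\frac{\phi(a)-\phi(v)-(a-v)\phi'(v)}{(a-v)^2},
\]
and $\phi$ may be replaced here by $Q$. For $v=-b$ and, in the case of type II, for $v=u$, the inequality $(\E U)^2\le\E U^2$ becomes
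\begin{equation}\label{CS}
(\nu+\tfrac32cy)^2\le\nu+c\theta y,\qquad \big(\nu+\tfrac32c(a+u)\big)^2\le\nu+c(a+2u).
\end{equation}
Put $\nu_0:=\frac{1-r}2$ and $N:=\nu_0+\frac32ca_0>0.77$. Then
\[
N^2-\nu_0-ca_0\ge0.00079-0.0077r+0.027r^2>0 .
\]
The function $(\nu+\frac32\xi)^2-\nu-\xi$ increases in $\nu$ and $\xi$ where $\nu+\frac32\xi\ge\frac23$. So the first inequality in \eqref{CS} implies $y\le a_0$. Hence $\be\le a_0$, which gives $r\le0.31$. If $a\ge a_0$, the difference of the two sides of the second inequality is positive at $u=0$ and increases in $u$. So $a\le a_0$ for type II.

Now let $a>a_0$. By \eqref{assume}, $b\le0.4$ and $z\le1/(2a^2)\le0.32$. The first inequality in \eqref{CS} can be written as
\[
\big(\nu(1+z)+\tfrac32ca\big)^2-\nu(1+z)^2-ca\le0 .
\]
Its left-hand side increases in $\nu\ge\nu_0$ and $a\ge a_0$. At $\nu=\nu_0$ and $a=a_0+z/\sqrt3$, it exceeds
\[
z\big[2N(\nu_0+\tfrac16)-2\nu_0-\tfrac19\big]-\tfrac1{12}z^2\ge z\big(0.037-0.0814r+0.165r^2-\tfrac{0.32}{12}\big)>0 .
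\]
Thus $\sqrt3\,(a-a_0)\le z\le1/(2a^2)$, which implies \eqref{big}.
\end{proof}

We use Stein's identity in the zero-bias form of Goldstein and Reinert \cite{gr}. For each summand put
\[
\omega(t):=\E[X;X>t]\ge0,\qquad K(t):=\E[X(X-t)-s;\,X>t].
\]
Both functions vanish outside $[-b,a]$, and
\begin{equation}\label{Kleft}
\omega(t)=\mu_1,\qquad K(t)=\mu_1(s/b-b-t)\qquad\text{for }-b\le t<u .
\end{equation}
By Taylor's formula, $\int Kf''=\E[Xf(X)-sf'(X)]$ whenever $f'$ is locally absolutely continuous. Since the variances add up to $1$, for any such function $g$
\begin{equation}\label{stein}
\E[Sg(S)-g'(S)]=\sum\int K(t)\,\E g''(T+t)\,dt,
\end{equation}
the sum being over all summands. Lemma~\ref{var} gives
\begin{equation}\label{Kh}
\int Kh''=0,\qquad \int Kh'=\int h\omega .
\end{equation}

Let $\delta(t):=h_u(t)-ct_+(t-u)^2$ on $[-b,u]$ and $\delta:=0$ elsewhere. On $[-b,0]$ we have $\delta\ge h\ge0$. On $[0,u]$ we have $\delta(t)=cub(u+2b)(t-u)^2/(u+b)^2\ge0$. By \eqref{h1} and \eqref{h2}, for each support point $x\ge0$,
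\begin{equation}\label{delta}
h(t)\le\delta(t)+ct_+(x-t)^2\quad\text{on }[-b,x],\qquad\text{and}\qquad \int\delta=cu^2b\Big(\frac u3+\frac b2\Big).
\end{equation}

\subsection{A lower bound on $\E S_+$}\label{sub:lower}

\begin{lemma}\label{lower}
One has $m>m_*:=0.3905+0.103\,(r-0.17)_+$.
\end{lemma}

\begin{proof}
Let $g(x):=\frac1{63}\big(x_+^4-9x_+^3+\frac{129}4x_+^2\big)$. Then
\begin{gather*}
xg(x)-g'(x)=x_+^2-\tfrac{23}{18}x_++\tfrac1{63}x_+\big(x^2-\tfrac92x+4\big)^2,\\
\E g''(T+t)=\tfrac{43}{84}\phi''(t)-\tfrac37\phi'(t)+\tfrac4{21}\phi(t)\quad\text{for almost all }t.
\end{gather*}
Insert $\phi=Q-h$ into \eqref{stein} and use \eqref{Kh}. This gives
\begin{equation}\label{sumJ}
2q-\tfrac{23}9m\le\sum J,
\end{equation}
where
\begin{align*}
J:={}&C_0k_3-\tfrac13C_1k_4+\tfrac2{63}\nu k_5+\tfrac{43}{42}c\,(\mu_4-3s\mu_2)+\tfrac67c\,\big(\tfrac32\mu_2k_3+s\mu_3-\tfrac14\mu_5\big)\\
&+\tfrac4{21}c\,\big(\tfrac1{10}\mu_6-\tfrac12s\mu_4-\mu_3k_3-\mu_2k_4\big)+\int hw .
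\end{align*}
Here $k_3:=\E X^3$, $k_4:=\E X^4-3s^2\ge-2s^2$, $k_5:=\E X^5-10sk_3$, and
\[
C_0:=\tfrac{43}{42}\nu-\tfrac67m+\tfrac4{21}q,\qquad C_1:=\tfrac67\nu-\tfrac8{21}m,\qquad w:=\tfrac67\omega-\tfrac8{21}K .
\]
Since $a<\frac94$, the integrand in $w(t)=\E[\frac67X-\frac8{21}(X(X-t)-s);X>t]$ is nonnegative for $t\ge0$. By \eqref{Kleft} and \eqref{mix},
\begin{equation}\label{w}
0\le w\le\mu_1\big(\tfrac67+\tfrac8{21}b\big)\quad\text{on }[-b,u).
\end{equation}

Suppose that $m\le m_*$. Regard $\sum J+\frac{23}9m-2q$ as an affine function of $m$ and $\vp$, holding $r$, the moments, and the integrals $\int hw$ fixed. Its slope in $m$ is at least $\frac{23}9-\frac67\be-\frac{16}{63}>0$. Its slope in $\vp$ is negative, because
\[
\tfrac{17}{14}k_3-\tfrac27k_4+\tfrac2{63}k_5\le\big(\tfrac{17}{14}-\tfrac{20}{63}s\big)\mu_3-\tfrac29\mu_4+\tfrac67s^2<2s .
\]
Here we used $\mu_5\le2\mu_4$, $\mu_4\ge3\mu_3-\frac94s$, and $\mu_3\le1.611s$. So \eqref{sumJ} remains true with
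\[
m=m_*,\qquad \nu=\tfrac{1-r}2,\qquad q=\tfrac12+r,
\]
and these values are used for the rest of this proof. We still have $\nu b\le m_*<0.405$, so $b\le1.18$.

We shall show that every summand satisfies
\begin{equation}\label{goal}
J\le(0.398-0.116r)\,\mu_3 .
\end{equation}
This contradicts \eqref{sumJ}. Indeed, on $[0,0.17]$ and $[0.17,0.31]$, respectively, the expression $1+2r-\frac{23}9m_*-(0.398-0.116r)\be$ is at least
\[
0.00205-0.0681r+0.6027r^2\qquad\text{and}\qquad0.0468-0.3313r+0.6027r^2,
\]
and both quadratics have negative discriminants.

Define
\[
A(x):=C_0+\big(\tfrac{43}{42}c-\tfrac13C_1\big)x-\big(\tfrac17c-\tfrac2{63}\nu\big)x^2 .
\]
The two coefficients in parentheses lie in $[0.10,0.15]$ and $[0.011,0.017]$. So $A$ is concave, and it increases on $[0,a_0]$.

\emph{Type I.} Replace $h$ by its majorant $h_a$ and integrate. We obtain
\begin{align*}
J/\mu_3\le{}&C_0(1-z^2)-\tfrac13C_1a(1+z)(1-4z+z^2)+\tfrac2{63}\nu a^2(1-z^2)(1-10z+z^2)\\
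&+\tfrac{43}{42}ca(1-3z)-\tfrac17ca^2(1-17z+6z^2)-\tfrac2{63}ca^3z(17-28z+3z^2).
\end{align*}
Drop the negative terms of degrees $3$ and $4$ in $z$. This leaves $J/\mu_3\le A(a)+bY$, where
\[
Y:=C_1-\tfrac{43}{14}c+\tfrac89cs+\big(\tfrac{17}7c-\tfrac{20}{63}\nu\big)a-\tfrac{34}{63}ca^2+z\big(C_1-C_0/a-\tfrac67ca+\tfrac{20}{63}\nu b\big).
\]
Using $s\le\frac12$ and $\nu b\le m_*$, and maximizing in $a$, we get $Y\le Y_0+zY_1$, with
\[
Y_0:=C_1-\tfrac{43}{14}c+\tfrac49c+\frac{63}{136c}\big(\tfrac{17}7c-\tfrac{20}{63}\nu\big)^2,\qquad
Y_1:=C_1-2\sqrt{\tfrac67cC_0}+\tfrac{20}{63}m_* .
\]
The following values are accurate to within $10^{-4}$.
\[
\begin{array}{c|cccccc}
r&C_0&C_1&A(a_0)&A'(a_0)&Y_0&Y_1\\\hline
0&0.2724&0.2798&0.3841&0.0747&\phantom{-}0.0036&-0.0202\\
0.17&0.2178&0.2070&0.3732&0.0866&-0.0275&-0.0482\\
0.31&0.1604&0.1415&0.3589&0.0966&-0.0559&-0.0553
\end{array}
\]
On each of the intervals $[0,0.17]$ and $[0.17,0.31]$, $C_0$ and $C_1$ are affine in $r$, and $Y_0$ and $Y_1$ are convex. For fixed $d\in[0,0.149]$, the function $A(a_0)+dA'(a_0)$ is also convex there: its second derivative is at least $2.32\big(\frac17-\frac2{63}\cdot1.76-1.16\cdot0.017\big)>0$.

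In particular $Y_1<0$, so that
\[
J/\mu_3\le A(a_0)+dA'(a_0)+bY_0,\qquad d:=(a-a_0)_+ .
\]
By \eqref{big}, the point $(d,b)$ lies in the convex hull of $(0,0)$, $(0,1.18)$, $(0.149,\,0.4)$, and $(0.149,\,2.16\cdot0.149)$. For $r=0$, $0.17$, $0.31$, the maximum of the last bound over these four points is less than $0.397$, $0.378$, $0.360$, respectively. By convexity in $r$, \eqref{goal} follows.

\emph{Type II.} By \eqref{second} and Lemma~\ref{prior}, $\be\le\frac34\be s+a_0(1-s)$. Hence
\begin{equation}\label{rs}
r\le0.31\,\frac{1-s}{1-3s/4}\le0.31\,(1-s/4).
\end{equation}
By \eqref{delta} and \eqref{w},
\[
\int hw\le c\,\big(\tfrac1{14}\mu_5-\tfrac2{105}\mu_6+\tfrac2{63}s\mu_4\big)+R_0,\qquad R_0:=0.252\,\mu_1u^2b\Big(\frac u3+\frac b2\Big).
\]
Substitute this into $J$, use $k_4\ge-2s^2$ in the term $\mu_2k_4$, and drop the negative multiples of $\la_5$, $\mu_3^2$, and $s\mu_4$. The result is
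\[
J\le\E X_+^3A(X)-C_0\la_3+R_0+R_1\la_3+R_2,
\]
where
\begin{align*}
R_1&:=\tfrac{20}{63}\nu s-\tfrac97c\mu_2+\tfrac4{21}c\mu_3-\tfrac13C_1b,\\
R_2&:=C_1s^2+\big(\tfrac67c-\tfrac{20}{63}\nu\big)s\mu_3+\tfrac97c\mu_2\mu_3-\tfrac{43}{14}cs\mu_2+\tfrac8{21}cs^2\mu_2 .
\end{align*}
Since $a\le a_0$, we have $\E X_+^3A(X)\le A(a_0)\mu_3\le(0.398-0.116r)\mu_3$. It remains to show that $R_1\le0$ and $R_0+R_2\le C_0\la_3$.

From $s=\mu_2+\mu_1b$, $\mu_3\le1.611\mu_2$, and $\mu_1\le\sqrt s/2$ we get
\[
63R_1\le b\,\big[8m_*-(18-10\sqrt s)\nu\big].
\]
If $r\le0.19$, then $\nu\ge0.405$. If $r\ge0.19$, then $\nu\ge0.345$ and, by \eqref{rs}, $\sqrt s\le0.85$. In both cases $R_1\le0$.

The coefficients of $\mu_3$ in $R_2$ are positive, and $\mu_3\le\big(\frac34\be-\frac{u^2}{u+b}\big)s$ by \eqref{second}. Therefore
\[
R_2\le D_1s^2-D_2s\mu_2-\tfrac97c\,\frac{u^2}{u+b}\,s\mu_2,
\]
where
\begin{align*}
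D_1&:=C_1+\tfrac34\be\big(\tfrac67c-\tfrac{20}{63}\nu\big)\le0.28-0.404r+0.619r^2\le0.224+0.28(0.2-r)_+,\\
D_2&:=\tfrac{43}{14}c-\tfrac{27}{28}r-\tfrac8{21}cs\ge D:=0.292+0.9(0.2-r)_+ .
\end{align*}
The last inequality uses $s\le1$ for $r\le0.2$ and \eqref{rs} for $r\ge0.2$. One has $D_1\le D-D^2/1.28$, which by concavity need only be checked for the displayed bounds at $r=0$ and $r=0.2$. So
\[
D_1s^2-D_2s\mu_2\le Ds\la_2-D^2s^2/1.28\le0.32\la_2^2=0.32\mu_1\la_3\le0.08(1+s)\la_3 .
\]
Next, $s\mu_2\ge\mu_1u^2b$ and $\frac{u^2}{u+b}\ge\frac{3u-b}4$, so that
\[
R_0-\tfrac97c\,\frac{u^2}{u+b}\,s\mu_2\le\mu_1u^2b\,(0.1879b-0.1015u)\le0.087\mu_1ub^3\le0.087s\la_3 .
\]
Thus $R_0+R_2\le(0.08+0.167s)\la_3$. The table gives $C_0\ge0.272-0.362r$, and so by \eqref{rs}
\[
(1-\tfrac34s)(C_0-0.08-0.167s)\ge0.07978-0.19878s+0.12525s^2>0 .\qedhere
\]
\end{proof}

\subsection{The positive values are small}

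\begin{lemma}\label{small}
One has $\be<0.9$, and $b\le1.21$ for every summand. For type I, $a<0.9$. For type II, $a<0.71$ and $s<\frac12$.
\end{lemma}

\begin{proof}
We compare the lower bounds on $\phi$ with $\phi(x)\le\E(T+x)^2=1-s+x^2$.

\emph{Type I.} Here $s=a^2p/(1-p)$, so \eqref{assume} gives $p\le1/(1+2a^2)$. By \eqref{par} and $\vp\ge0$, for all $x>0$
\begin{equation}\label{V}
2xm\le\frac{1+x^2-s}2-\frac r2(2-x^2+s)+ca\big[ax-2x^2+p(x^2+ax+2a^2)+p^2(x-a)^2\big].
\end{equation}

Suppose that $0.9\le a\le1.25$. Take $x=\frac43$ and use $r\ge c\mu_3=ca^3p$, $rs\ge ca^5p^2$, and $s\ge\frac89a^2p(1+2p)$. Then
\[
\tfrac83m\le\tfrac{25}{18}-\tfrac49a^2p(1+2p)+ca\Big[\tfrac43a-\tfrac{32}9+p\big(\tfrac{16}9+\tfrac43a+\tfrac{17}9a^2\big)+p^2\big((\tfrac43-a)^2-\tfrac12a^4\big)\Big].
\]
The second derivative of the right-hand side in $a$ is
\[
c\big[\tfrac83(1+p)+\tfrac{34}3ap+p^2(6a-\tfrac{16}3-10a^3)\big]-\tfrac89p(1+2p),
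\]
which is positive on $[0.9,1.25]$ since $p\le0.382$. At the two endpoints, the right-hand side is at most
\[
0.981+0.421p-0.744p^2\qquad\text{and}\qquad0.9345+0.8442p-1.68p^2 .
\]
Both are less than $1.041$ for all $p$. So $m<0.3905$, contrary to Lemma~\ref{lower}.

Suppose that $1.25\le a\le1.71$. Take $x=1.6$ if $a\le1.4$, and $x=1.8$ otherwise. For fixed $a$ and $r$, the right-hand side of \eqref{V} increases in $p\le1/(1+2a^2)$, since its derivative is at least
\[
ca(2.56+1.6a+2a^2)-0.655(a+0.4)^2>0 .
\]
So we may put $p=1/(1+2a^2)$ and $s=\frac12$. Then $ap^2(x-a)^2\le0.01$, and
\[
2xm\le\frac14+\frac{x^2}2+\frac r2\Big(x^2-\frac52\Big)+c\big[xa^2(1+p)-(2x^2-1)a+(x^2-1)ap+0.01\big].
\]
Both $a^2(1+p)$ and $ap$ are convex in $a\ge1.25$, so it suffices to evaluate this bound at the endpoints. For $a\in[1.25,1.4]$ it gives $m<0.389$. For $a\in[1.4,1.71]$ it gives $m<0.372+0.103r$. Both contradict Lemma~\ref{lower}.

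Thus $a<0.9$ for type I. A summand with $y\ge\be$ exists, and by \eqref{second} it is of type I. Hence $\be<0.9$ and $r<0.1733$. For every summand, $b\le m/\nu\le1.21$.

\emph{Type II.} Now \eqref{second} gives $y\le0.675$, $a\le1.31$, $u<1$, and $r\ge\frac43cy$. Use \eqref{h2} with $x=a$ and $t=\frac54$:
\[
\tfrac7{32}r+\tfrac{1+r}2s-\tfrac{15}4c\mu_2-c\mu_3+ca\big(\tfrac{25}8-\tfrac54a\big)\le\tfrac{41}{32}-\tfrac52m<0.305 .
\]
By \eqref{mix}, it follows that
\begin{equation}\label{VII}
0.056y+s\,(0.4566-0.7217\theta)+ca\big(\tfrac{25}8-\tfrac54a\big)<0.305 .
\end{equation}
The first two terms have a nonnegative sum, because $s\le ab$ and
\[
ab\,(0.7217\theta-0.4566)=ayz\,(0.2651-0.4566z)\le0.0385\,ay\le0.056y .
\]
The third term exceeds $0.305$ for $a\in[0.71,1.31]$. So $a<0.71$.

If $s\ge\frac12$, then $ab\ge\frac12$, whence $a\ge0.41$ and $\theta\le a/\sqrt2$. The left-hand side of \eqref{VII} is then at least $0.228+0.346a-0.241a^2>0.32$, which is impossible.
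\end{proof}

\subsection{Completion of the proofs}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{main}]
Continue to assume \eqref{assume}. Let $R(x):=\int_0^\infty e^{-xv-v^2/2}\,dv$ be the Mills ratio, so that $R'(x)=xR(x)-1$. The function $g(x):=x_++\frac12R(|x|)$ solves Stein's equation $xg(x)-g'(x)=x_+^2-\frac12$. Put $\psi(x):=g''(x)=\frac12R''(|x|)$. By \eqref{stein},
\begin{equation}\label{final}
2c\be+2\vp=\sum I,\qquad I:=2\int K(t)\,\E\psi(T+t)\,dt .
\end{equation}
On $[0,\infty)$ the function $\psi$ is completely monotone, with
\[
\psi(0)=\sqrt{\pi/8},\qquad \psi(\tfrac54)=0.116113\ldots,\qquad \psi'(\tfrac54)=-0.131819\ldots.
\]
Apply (H) to $-\psi$ at the points $0$ and $\frac54$, and take the tangent to the convex function $v\mapsto\psi(\sqrt v)$ at $v=\frac{25}{16}$. This gives, for all real $x$,
\begin{equation}\label{psi}
0.1985-0.0528x^2\le\psi(x)\le0.6267-0.685|x|+0.2213x^2 .
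\end{equation}
We claim that every summand satisfies
\begin{equation}\label{claim}
I\le(0.384+1.37\vp b)\,\mu_3 .
\end{equation}

\emph{Type I.} Let $\xi$ be independent of $T$, with density $2(1-v)$ on $[0,1]$. Put $U_1:=T-b+a\xi$ and $U_2:=T+a-b\xi$. By \eqref{Kleft},
\[
I/\mu_3=\E\psi(U_1)-z^2\E\psi(U_2).
\]
One has $\E U_1^2=1-\frac53s+\frac16a^2+b^2$ and $\E U_2^2=1-\frac53s+a^2+\frac16b^2$. Also $\E(U_1)_+=a^{-2}\int_0^a\big(\phi(v-b)-\phi(-b)\big)dv$, so \eqref{par} yields
\[
\E|U_1|\ge2m-(r-2\vp)\big(\tfrac a3-b\big)-\tfrac c3a^2(17p+2p^2-1).
\]
By \eqref{psi} and Lemmas~\ref{lower} and \ref{small}, $I/\mu_3\le0.3131+1.37\vp b+\Gamma$, where
\begin{align*}
\Gamma&:=0.107(\tfrac13-z)_++a^2B(z)-0.1457z^2,\\
B(z)&:=\tfrac{0.685c}3(17p+2p^2-1)+0.2213\big(\tfrac16-\tfrac53z+z^2\big)+0.0528z^2\big(1-\tfrac53z+\tfrac16z^2\big).
\end{align*}
The function $17p+2p^2$ is concave in $z$, as $p=z/(1+z)$. Its tangents at $z=\frac14$ and $z=\frac12$ give
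\[
B(z)\le\min(0.0208+0.1318z,\ 0.0727-0.0107z)+0.2741z^2-0.088z^3+0.0088z^4 .
\]
Use $a\le0.9$ for $z\le1$, and use $a^2z\le\frac12$ and $az\le1.21$ for $z\ge1$. Then
\[
\Gamma\le\begin{cases}
0.053+0.077z^2&\text{if }z\le\frac13,\\
0.0589-0.0086z+0.0764z^2-0.0641z^3&\text{if }\frac13\le z\le1,\\
0.037+0.138z-0.132z^2&\text{if }z\ge1 .
\end{cases}
\]
In each case $\Gamma<0.07$, which proves \eqref{claim}.

\emph{Type II.} The function $K/s$ is the difference between the distribution functions of $X$ and of its zero-bias transform. By \cite[Lemma~1.1]{gold}, obtained independently in \cite{tyurin}, one has $\int|K|\le\frac12\E|X|^3$ for every zero-mean $X$ with a finite third moment. Since $2\int K=\mu_3-\la_3$, this means that
\begin{equation}\label{GT}
2\int K_+\le\mu_3 .
\end{equation}
Next, $\E|T+t|=\phi'(t)-t=2m-3c\mu_2-(r-2\vp)t+3ct_+^2-h'(t)$. Insert this into \eqref{psi}, and use $m>0.3905$ and $0.685rt-0.174t^2\le0.02025$. For $t\in[-b,a]$ we get
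\[
L-0.0528t_-^2\le\E\psi(T+t)\le M+0.2213t_-^2+0.685h'(t),
\]
where
\[
L:=0.1457+0.0528(s-a^2),\qquad M:=0.3333+0.3955\mu_2-0.2213s+1.37\vp b .
\]
Since $s<\frac12$, we have $M>L$. So \eqref{GT} gives $2M\int K_+-2L\int K_-\le M\mu_3-L\la_3$. By \eqref{Kleft},
\[
2\int K_+(t)\,t_-^2\,dt\le\tfrac23s\la_3,\qquad 2\int K_-(t)\,t_-^2\,dt\le\tfrac16b^2\la_3 .
\]
The function $K(t)+\int_{-\infty}^t\omega$ is nondecreasing, and hence so is $K_+(t)+\int_{-\infty}^t\omega$. Integration by parts and \eqref{delta} now give
\[
\int K_+h'\le\int h\omega\le\tfrac c{12}\mu_5+\mu_1\int\delta\le c\,\big(\tfrac1{12}a^2+\tfrac13s\big)\mu_3+\tfrac c2u^2\la_3 .
\]
Collecting these bounds,
\begin{align*}
I\le{}&\big[0.3333+0.022a^2+0.3955\mu_2-0.1334s+1.37\vp b\big]\mu_3\\
&+\big[0.0948s+0.0528a^2+0.1319u^2+0.0088b^2-0.1457\big]\la_3 .
\end{align*}
By \eqref{mix} and $ab=a^2(1-\theta)/\theta$,
\[
0.3955\mu_2-0.1334s\le\big(\sqrt{0.3955}-\sqrt{0.1334}\,\big)^2a^2\le0.07a^2 .
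\]
So the first bracket is at most $0.38+1.37\vp b$. Since $u\le\min\big(0.71,\frac1{2b}\big)$ and $b\le1.21$, we have $0.1319u^2+0.0088b^2\le0.071$. So the second bracket is at most $0.0474+0.0267+0.071-0.1457<0$. This proves \eqref{claim}.

Summing \eqref{claim} and using $b\be\le1.21\cdot0.9$, we obtain from \eqref{final}
\[
2c\be+2\vp\le0.384\,\be+1.5\,\vp .
\]
This is impossible, because $2c>0.3849$, $\be>0$, and $\vp\ge0$. Hence \eqref{assume} is false. Lemma~\ref{dom} now gives $\vp=0$, which proves \eqref{new}.

Finally, a family giving equality in \eqref{new} is a maximizer, and the last inequality in \eqref{conds} is then an equality. Our modification of the negative parts changed neither the variances nor the laws of the positive parts. So, by Lemma~\ref{dom}, one original summand has variance $1$ and equals $\sqrt3$ with probability $\frac14$. On the complementary event it has conditional mean $-1/\sqrt3$ and conditional second moment $\frac13$, so it is constant there. Conversely, this law gives $\E S_+^2=\frac34$ and $\E S_+^3=3\sqrt3/4$.
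\end{proof}

\begin{proof}[Proof of Proposition~\ref{limits}]
(i) Let $\Pi_k$ be a Poisson r.v.\ with integer mean $k$. The standardized sum of $n$ independent Bernoulli r.v.'s with mean $k/n$ satisfies \eqref{conds} with $\be=k^{-1/2}$. Letting $n\to\infty$, we get
\[
M_2(k^{-1/2})\ge\frac{\E(\Pi_k-k)_+^2}k=\P(\Pi_k\ge k)=\frac12+\frac{1+o(1)}{3\sqrt{2\pi k}}\qquad(k\to\infty).
\]
The last relation is Ramanujan's; see \cite{watson}. It remains to note that $M_2$ is nondecreasing.

(ii) Let $\alpha:=1/\sqrt{n(2n-1)}$. Let each $X_i$ equal $\alpha$ with probability $1-\frac1{2n}$, and $-(2n-1)\alpha$ otherwise. Then \eqref{conds} holds for all large $n$, and $\E S_+\ge n\alpha\big(1-\frac1{2n}\big)^n\to1/\sqrt{2e}$.

(iii) Let $X_*$ have the extremal law in Theorem~\ref{main}. By continuity, there is $d>0$ such that $\E(X_*+x)_+^2-\E(Z+x)_+^2\ge\frac18$ for $|x|\le d$. Fix $t\in(0,1)$. Start with $N$ independent centered normal steps of variance $(1-t)/N$ each. Let $F$ be the event that their sum lies in $[-d\sqrt t,d\sqrt t\,]$. On $F$, finish with one independent step $\sqrt t\,X_*$. Off $F$, finish with $N$ independent centered normal steps of variance $t/N$ each. Then $\E S_+^2-\frac12\ge\frac t8\P(F)$, while $\sum\E(X_i)_+^3\to\frac{3\sqrt3}4t^{3/2}\P(F)$ as $N\to\infty$. Now let $t\downarrow0$.
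\end{proof}

\end{document}
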